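\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rfree}{R_{\mathrm{free}}}
\newcommand{\Rfast}{R_{\mathrm{fast}}}

\title{\bfseries Mean testing via logistic regression without design conditions, and the price of fast tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das, Das and Dutta test equality of high-dimensional means through a sparse population logistic parameter, and prove consistency under irrepresentable, eigenvalue and beta-min conditions. We remove all three. Let $s$ be the sparsity, let $L=s\log(ep/s)\le cn$, and let $\Delta$ be the standard deviation of the fitted log-odds, truncated at one. For heterogeneous populations with bounded kurtosis and arbitrary unknown covariance, we construct a test that is consistent when $n\Delta^2\gg\min\{L,\sqrt p+p\sqrt L/n\}$. Under bounded sparse eigenvalues we determine the minimax rate for all such $n,p,s$. For $s>\sqrt p$ it is $\min\{s^{1/2}p^{1/4},\sqrt p+p\sqrt L/n\}$, which has two phases that are absent when the covariance is known. A polynomial-time test attains the same expression with $L$ replaced by $n$. Under the partite planted clique conjecture, no polynomial-time test improves on it by a power of $n$. The results extend to any fixed number of populations.
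\end{abstract}

\section{Introduction}

Two populations have the same mean exactly when the population logistic regression of the group label on the observation has a zero parameter. Das, Das and Dutta \cite{DDD} proved this equivalence and built a test on it, using the logistic Lasso. Their main theorem (Theorem 2.2 there) gives consistency when the logistic slope is sparse. The mean difference itself may be dense.

Their proof goes through exact variable selection. It therefore needs an irrepresentable condition, control of the inverse information on the active set, and a lower bound on every active coefficient. The sparsity must be $o(n^{1/6})$, or $o(n^{1/2})$ under a further design condition. We ask what can be detected without these assumptions, and how much of it can be detected quickly.

\subsection{Existing literature}

For an $s$-sparse Gaussian mean with identity covariance, $n$ times the squared minimax separation is of order $s\log(ep/s^2)$ for $s\le\sqrt p$, and $\sqrt p$ otherwise \cite{Baraud,CCT}. Carpentier and Verzelen \cite{CV} showed that an unknown noise level in the sequence model turns $\sqrt p$ into $s^{1/2}p^{1/4}$. With unknown covariance, the optimality results in \cite{CLX,MCL,DDD} concern very sparse alternatives and bounded spectra. For linear regression with arbitrary Gaussian design, Verzelen \cite{Verzelen} attains $s\log(ep/s)$ by searching over supports.

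Dense alternatives are usually treated with quadratic statistics \cite{CQ}, possibly with ridge weights \cite{CPPW}. Wang \cite{Wang} recently found the maximin power of tests based on one nonnegative quadratic form, when the shift is orthogonal to $r=o(n)$ unknown factors. Our lower bound also uses a shift orthogonal to hidden factors, but it has more factors than observations and applies to all tests. Higher-order product statistics are studied in \cite{HXWP,SZ}. Changes of basis for ill-conditioned sparse regression with known covariance are studied in \cite{KKMR}. Planted clique reductions for sparse detection go back to \cite{BR}.

\subsection{Our contributions}

Put $L=s\log(ep/s)$ and
\[
\Rfree=\min\Big\{L,\ \sqrt p+\frac{p\sqrt L}{n}\Big\},\qquad
\Rfast=\begin{cases}s\log(ep/s^2),&s\le\sqrt p,\\ \min\{s^{1/2}p^{1/4},\ \sqrt p+p/\sqrt n\},&s>\sqrt p.\end{cases}
\]
Let $\Delta$ be the standard deviation of the fitted log-odds, truncated at one.

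First, we give a test that is consistent when $n\Delta^2/\Rfree\to\infty$, whatever the covariance matrix. It allows $L$ up to a constant multiple of $n$, and this range is optimal up to a factor $\log n$. The main new device is a sequence of enclosing ellipsoids that learns the weights of a quadratic statistic without estimating the covariance matrix.

Second, under bounded sparse eigenvalues the minimax value of $n\Delta^2$ is of order $R_*=\min\{\Rfree,\Rfast\}$. In particular, the term $p\sqrt L/n$ cannot be removed.

Third, on the same class, $\Rfast$ is attained in $O(n^2p)$ operations. Under a planted clique conjecture it is the best polynomial-time rate, up to a factor $n^{o(1)}$.

For example, let $p=n^{5/4}$ and $s=n^{4/5}$. Ignoring logarithms, the required values of $n\Delta^2$ are as follows.
\begin{center}
\begin{tabular}{cccc}
known covariance & minimax & polynomial time & $s\log p$\\ \hline
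$n^{0.625}$ & $n^{0.65}$ & $n^{0.7125}$ & $n^{0.8}$
\end{tabular}
\end{center}

The first test takes exponential time, and we have not tuned constants for practical use. For completely arbitrary covariance our bounds match in a large range, but not everywhere; see Section \ref{sec:opt}.

\subsection{Organization of the paper}

Section \ref{sec:two} contains the two-sample tests, their power and the lower bounds. Section \ref{sec:multi} treats several populations. Lemmas are in Appendix A and the main proofs are in Appendix B.

\section{Two-sample mean testing}\label{sec:two}

We observe independent random samples $X_1,\dots,X_{n_1}\sim F_1$ and $Y_1,\dots,Y_{n_2}\sim F_2$ in $\R^p$, with means $\mu_1,\mu_2$. Put $n=n_1+n_2$ and $\delta=\mu_2-\mu_1$. The null hypothesis is $H_0:\delta=0$; it allows $F_1\ne F_2$. Fix known weights with $\pi_1+\pi_2=1$, for example $\pi_k=n_k/n$. Let $z\sim\mathrm{Bernoulli}(\pi_2)$ and $W\mid z\sim F_{1+z}$. Suppose that $\Sigma=\operatorname{Cov}(W)$ is nonsingular, and write $\|v\|_\Sigma^2=v^\top\Sigma v$. We use the following conditions.
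\begin{enumerate}
\item[(B.1)] $\pi_k\ge\pi_0$ and $n_k\ge\pi_0n$ for each $k$, and $L\le c_0n$.
\item[(B.2)] $\E\langle v,W-\E W\rangle^4\le\kappa\|v\|_\Sigma^4$ for all $v$.
\item[(B.3)] $M^{-1}\|v\|^2\le\|v\|_\Sigma^2\le M\|v\|^2$ for all $s$-sparse $v$.
\end{enumerate}
We take $\kappa\ge\max(3,1/\pi_0)$, so that (B.2) holds for any two Gaussian populations with a common covariance. Condition (B.3) is not needed for the first test.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The positive constants $c,C,c_i,C_i$ depend only on the level $\alpha$, on $\pi_0$ and $\kappa$, and on $M$ where it appears. The constant $c_0$ is sufficiently small and is chosen last; in particular $n\ge1/c_0$ is large. The tests may use these constants and $s$.

\subsection{Transformation to logistic regression}

Let $\varphi(t)=\pi_2e^t/(\pi_1+\pi_2e^t)$. As in \cite{DDD}, the population logistic parameter $(\beta_0,\beta)$ solves
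\[
\E\big[\{z-\varphi(\beta_0+\beta^\top W)\}(1,W^\top)^\top\big]=0 .
\]
The logistic model may be misspecified. The alternative $H_1(s)$ states that a solution exists and $1\le\|\beta\|_0\le s$. Its strength is
\[
\Delta=\min\{1,\|\beta\|_\Sigma\}.
\]
For Gaussian populations with a common covariance, $\Delta$ is within a constant factor of the Mahalanobis distance truncated at one. We need a quantitative form of the equivalence in \cite{DDD}.

\begin{prop}\label{prop:eq}
Assume (B.1) and (B.2). Then (i) $\beta^\top\delta\ge c\Delta\|\beta\|_\Sigma$, and (ii) if $\Delta<1$, then $\|\delta-\Sigma\beta\|_{\Sigma^{-1}}\le C\Delta^2$.
\end{prop}

\subsection{Construction of the tests}\label{sec:con}

Let $m=\lfloor\min_kn_k/7\rfloor$. For $i\le6m$, independently set $W_i=X_i$ or $Y_i$ with probabilities $\pi_1,\pi_2$. The vectors $G_i=(W_{2i-1}-W_{2i})/\sqrt2$ are iid and centered, have covariance $\Sigma$, and satisfy (B.2). Split them into three batches of size $m$. Also put $D_i=Y_{6m+i}-X_{6m+i}$ for $i\le m$. These have mean $\delta$ and covariance at most $\Sigma/\pi_0$.

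Let $\mathrm{MoM}_B(v)$ be the median of $B$ equal-size block means of the $v^\top D_i$. The \emph{quadratic test with matrix $A$} rejects when $\bar D^\top A\bar D'>C/n$, where $\bar D,\bar D'$ are means of two disjoint sets of $\lfloor m/2\rfloor$ of the $D_i$. All constants in thresholds are taken sufficiently large.

We use two matrix operations. By the Kiefer--Wolfowitz theorem \cite{KW}, every nonempty finite set $\V\subset\R^p$ carries a probability vector $(w_v)$ such that
\[
J(\V):=p\sum_{v\in\V}w_vvv^\top\succeq xx^\top\qquad\text{for all }x\in\V .
\]
Put $J(\emptyset)=0$. For positive semidefinite $M_1,M_2,M_3$, the harmonic mean $\mathsf H=\mathsf H(M_1,M_2,M_3)$ (see \cite{AD}) is the symmetric matrix with
\[
x^\top\mathsf Hx=3\min_{x_1+x_2+x_3=x}\sum_ix_i^\top M_ix_i .
\]
Taking $x_i=x$, and using the Cauchy--Schwarz inequality, gives respectively
\begin{equation}\label{eq:H}
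\mathsf H\preceq3M_i\ \text{ for each }i,\qquad\quad \mathsf H\succeq vv^\top\ \text{ if every }M_i\succeq vv^\top .
\end{equation}

\paragraph{The test $\psi^{(1)}$.} Put $R=\max\{\sqrt p,p\sqrt L/n\}$ and $Q=\min\{n/L,p/n\}$, so that $R^2Q=p^2/n$. Let $T\ge0$ be the least integer with $2^{2^T}\ge Q$, and set
\[
B=4\lceil C_1L\rceil,\qquad f_t=C_3\,2^t\,2^{2^t}R,\qquad h_t=C_2\,2^tf_tR/p .
\]
\begin{enumerate}
\item From the first batch, construct the net $\V$ of $s$-sparse directions in Lemma \ref{lem:net}.
\item Let $\hat\Sigma$ be the average of $G_iG_i^\top$ over the second batch. Put
\[
A_T=3\{J(\V)^{-1}+\hat\Sigma\}^{-1},\qquad \V_T=\{v\in\V:v^\top\hat\Sigma v\le2\}.
\]
\item For $t=T,\dots,1$, take $\lfloor2^{-t}m\rfloor$ unused vectors from the third batch. For each $v\in\V_t$, form $2B$ equal-size block means of $G_iG_i^\top v$. Let $\hat q_t(v)$ be the resulting estimate of $v^\top\Sigma A_t\Sigma v$ from Lemma \ref{lem:rob}. Put
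\[
\V_{t-1}=\{v\in\V_t:\hat q_t(v)\le h_t\},\qquad A_{t-1}=\mathsf H\big(A_T,A_t,J(\V_{t-1})\big).
\]
\item Reject if $\max_{v\in\V}|\mathrm{MoM}_B(v)|>C\sqrt{L/n}$ (the \emph{scan}), or if the quadratic test with $\hat A=\sum_{t=0}^T2^{-t-1}A_t/f_t$ rejects. Accept if a step is undefined.
\end{enumerate}
A direction leaves the list in Step 3 when $A_t$ already detects it. The ellipsoid of the remaining directions then has a small trace inner product with $A_t$. This forces the harmonic mean to have a small Frobenius norm after whitening, and hence a small null variance.

\paragraph{The fast test $\psi^{(2)}$.} Reject if any of the following rejects.
\begin{enumerate}
\item The \emph{maximum test} rejects if $|\mathrm{MoM}_{B_0}(v)|>C\sqrt{\log(ep)/n}$ for some coordinate vector $v$, where $B_0=2\lceil\log(ep)\rceil$.
\item The \emph{ridge test} is the quadratic test with matrix $c(MI+\hat\Sigma)^{-1}/(\sqrt p+p/\sqrt n)$.
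\item The \emph{product test} is used when $s>p^{1/3}$. Let $q=4$ if $s\ge\sqrt p$; otherwise let $q$ be the least even integer at least $\max\{14,\log(ep/s^2)\}$. Let $\xi_1,\dots,\xi_q$ be means of disjoint blocks of $m_q=\lfloor m/q\rfloor$ of the $D_i$, multiplied by $(\pi_0m_q/M)^{1/2}$. Reject if $\mathcal T=\sum_{j\le p}\prod_{a\le q}\xi_{aj}>6\sqrt{p/\alpha}$.
\end{enumerate}
The statistic $\mathcal T$ is a split-sample version of those in \cite{HXWP}. By the Woodbury identity, $\psi^{(2)}$ costs $O(n^2p)$ operations.

\begin{theorem}\label{thm:size}
Under (B.1) and (B.2), $\E_{H_0}\psi^{(1)}\le\alpha$. Under (B.1)--(B.3), $\E_{H_0}\psi^{(2)}\le\alpha$.
\end{theorem}

\subsection{Power analysis}

\begin{theorem}\label{thm:power}
Assume (B.1), (B.2) and $H_1(s)$.
\begin{enumerate}
\item[(a)] For every $\Sigma$, $\ \PP(\psi^{(1)}=0)\le C\Rfree/(n\Delta^2)$.
\item[(b)] If (B.3) also holds, $\ \PP(\psi^{(2)}=0)\le C\{\Rfast/(n\Delta^2)\}^{1/2}$.
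\end{enumerate}
\end{theorem}

Condition (B.2) permits polynomial tails, but it concerns all directions. It is thus not comparable with the coordinatewise sub-Weibull condition of \cite{DDD}. The next result shows that their setting is also covered. Let $\mathcal A$ be the support of $(\beta_0,\beta)$ and $\beta_{\min}=\min_{j\in\mathcal A}|\beta_j|$. Let $\mathcal I$ be the $\mathcal A\times\mathcal A$ block of the information matrix $\E[\varphi'(\beta_0+\beta^\top W)(1,W^\top)^\top(1,W^\top)]$.

\begin{prop}\label{prop:max}
Assume only that $\pi_k,n_k/n\ge\pi_0$, $\log(ep)\le c_0n$ and $\max_j\Sigma_{jj}\le M$. The maximum test has level $\alpha$. Its power tends to one as $n\to\infty$ if $\lambda_{\min}(\mathcal I)\beta_{\min}\ge C\sqrt{\log(np)/n}$.
\end{prop}

The last inequality follows from (A.2)(i), (A.4)(i) and the beta-min condition of \cite{DDD}, with a large constant in the latter. Their irrepresentable, tail and sparsity restrictions are not used.

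\subsection{Minimax separation distance and optimality}\label{sec:opt}

Let $\mathcal P$ be the class of pairs $(F_1,F_2)$ satisfying (B.2), and let $\mathcal P_M$ be the subclass satisfying (B.3). For either class, let $\rho^*$ be the infimum of $\rho\in(0,1]$ for which some level $\alpha$ test has power at least $1-\alpha$ on $H_1(s)\cap\{\Delta\ge\rho\}$.

\begin{theorem}\label{thm:minimax}
Let $\alpha<1/2$ and $M>1$.
\begin{enumerate}
\item[(a)] Under (B.1),
\[
cR_*\le n\rho^*(\mathcal P_M)^2\le CR_*,\qquad cR_*\le n\rho^*(\mathcal P)^2\le C\Rfree .
\]
\item[(b)] If instead $L\ge Cn\log n$, no level $\alpha$ test on $\mathcal P$ has power $1-\alpha$ on $H_1(s)\cap\{\Delta=1\}$.
\end{enumerate}
The lower bounds hold already for Gaussian populations with a common covariance.
\end{theorem}

Thus the rate on $\mathcal P_M$ is determined throughout (B.1). On $\mathcal P$ the bounds match when $s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$. They also match for every $s\ge\sqrt p$ when $p^{3/2}\log(ep/s)\le n^2$. In these ranges, dropping all design conditions costs only a constant. For the other $s\le\sqrt p$ the gap is at most logarithmic. We do not know the rate on $\mathcal P$ when $s>\sqrt p$ and $p^{3/2}\log(ep/s)\gg n^2$.

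We have $\Rfast\asymp R_*$ unless $s>\sqrt p$ and $n<p<n^{4/3}$. To treat that range, consider a graph whose vertices form $2k$ known parts of size $d$. The \emph{partite planted clique problem} is to distinguish $G(2kd,1/2)$ from the same graph with a clique added on one uniformly chosen vertex from each part. Brennan and Bresler \cite{BB} conjecture that this cannot be done in polynomial time when $k=o(\sqrt{kd})$. As is usual in such reductions, we allow real arithmetic and sampling from explicit univariate densities.

\begin{theorem}\label{thm:comp}
Fix $\epsilon\in(0,1)$ and $M>1$. Let $n\to\infty$ with (B.1), $n\le p\le n^2$ and $s\ge\sqrt p$. Suppose that a polynomial-time test on $\mathcal P_M$ of $H_0$ against $H_1(s)\cap\{n\Delta^2\ge n^{-\epsilon}\Rfast\}$ has worst-case errors summing to at most $a_n$. Then the partite planted clique problem with $k=\lfloor n^{1/2-\epsilon/8}\rfloor$ and $d=\lfloor n/k\rfloor$ has a polynomial-time test with errors summing to at most $a_n+o(1)$.
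\end{theorem}

\section{An extension to the multi-sample case}\label{sec:multi}

Consider $K$ populations with weights $\pi_k$, means $\mu_k$ and total sample size $n$. Let $W\sim\sum_k\pi_kF_k$, with class indicators $z_k$. Take class 1 as the reference, and put
\[
\Psi(x)=\log\Big(\pi_1+\sum_{k\ge2}\pi_ke^{x_k}\Big),\qquad \ell=(\beta_{0k}+\beta_k^\top W)_{k\ge2}.
\]
The multi-class parameter solves $\E[\{z_k-\partial_k\Psi(\ell)\}(1,W^\top)^\top]=0$ for $k\ge2$. Now $H_1(s)$ means that the $\beta_k$ are $s$-sparse and not all zero, and $\Delta=\min\{1,\max_k\|\beta_k\|_\Sigma\}$. Write $\delta_k=\mu_k-\mu_1$. Conditions (B.1)--(B.3) are unchanged, and they imply $K\le1/\pi_0$.

\begin{prop}\label{prop:multi}
Assume (B.1), (B.2) and $\Delta>0$. Then (i) $|\beta_k^\top\delta_l|\ge c\Delta\|\beta_k\|_\Sigma>0$ for some $k,l$, and (ii) if $\Delta<1$, then $\|\delta_k-\Sigma\beta_k\|_{\Sigma^{-1}}\le C\Delta^2$ for every $k$.
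\end{prop}

Draw the $W_i$ of Section \ref{sec:con} from all $K$ samples. Apply each test to every contrast $\delta_k$ at level $\alpha/(K-1)$, and reject if any application rejects.

\begin{theorem}\label{thm:multi}
With these definitions, Theorems \ref{thm:size}--\ref{thm:comp} hold for $H_0:\mu_1=\dots=\mu_K$.
\end{theorem}

\section*{Appendix A: Preliminary lemmas}

By \emph{whitening} we mean multiplying observations and $\delta$ by $\Sigma^{-1/2}$, multiplying directions $v,\beta$ by $\Sigma^{1/2}$, and replacing each weight matrix $A$ by $\Sigma^{1/2}A\Sigma^{1/2}$. This leaves the statistics unchanged and makes $\Sigma=I$. Supports always refer to the original coordinates. Lemmas \ref{lem:basic}--\ref{lem:ridge} are stated after whitening. The median-of-means bound is standard \cite{LM}, and Lemmas \ref{lem:net} and \ref{lem:ridge} use the small-ball method \cite{Men}.

\begin{lem}\label{lem:basic}
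(a) For $B\le m$, $\PP(|\mathrm{MoM}_B(v)-v^\top\delta|>t)\le\{CB\|v\|^2/(nt^2)\}^{B/2}$.

(b) If $A\succeq0$ is fixed and $\|A\|_F\le1$, the quadratic test has size at most $\alpha/4$ and type II error at most $C/(n\,\delta^\top A\delta)$.
\end{lem}
\begin{proof}
(a) By Chebyshev's inequality, a block mean errs by more than $t$ with probability at most $CB\|v\|^2/(nt^2)$. At least half of the blocks must err, and there are at most $2^B$ sets of blocks.

(b) The statistic has mean $\delta^\top A\delta$. Its variance is at most $C\|A\|_F^2/n^2+C\|A\delta\|^2/n$, and $\|A\delta\|^2\le\delta^\top A\delta$. Apply Chebyshev's inequality.
\end{proof}

\begin{lem}\label{lem:net}
Let $\eta=\frac14\sqrt{s/p}$. Under (B.1) and (B.2), one can compute from the first batch a set $\V$ with the following properties, with probability at least $1-e^{-cn}$.

(a) $|\V|\le e^{CL}$, and $c_1\le\|v\|\le1$ for all $v\in\V$.

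(b) If $x\neq0$ is supported in a set $\mathcal S$ of size $s$, there are $\lambda>0$ and $v\in\V$ supported in $\mathcal S$ with $\|\lambda x-v\|\le\eta\|v\|$. In particular, $\V$ spans $\R^p$.
\end{lem}
\begin{proof}
For $\|x\|=1$, the Paley--Zygmund and Chebyshev inequalities give
\begin{equation}\label{eq:sb}
\PP(|\langle x,G\rangle|\ge1/2)\ge1/(2\kappa),\qquad \PP(|\langle x,G\rangle|\ge\sqrt{8\kappa})\le1/(8\kappa).
\end{equation}
For a fixed support, these events form a class of VC dimension at most $Cs$. The largest deviation of empirical from true probabilities therefore has mean at most $C\sqrt{s/m}$. Use the bounded differences inequality and a union bound over the at most $e^L$ supports. With probability $1-e^{-cn}$, all deviations are below $1/(8\kappa)$. On this event the $\lceil m/(4\kappa)\rceil$th largest value $\hat\sigma(x)$ of $|\langle x,G_i\rangle|$ satisfies
\[
\|x\|/2\le\hat\sigma(x)\le\sqrt{8\kappa}\,\|x\|\qquad\text{for all $s$-sparse }x .
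\]
Put $c_1=(32\kappa)^{-1/2}$. On each support, choose a maximal subset of $\{\hat\sigma=1/2\}$ whose distinct points satisfy $\hat\sigma(x-x')>c_1\eta/2$. Let $\V$ be the union of these subsets. Each has at most $(C/\eta)^s$ points by a volume comparison, which gives (a). Maximality gives (b).
\end{proof}

\begin{lem}\label{lem:ridge}
Assume (B.1) and (B.2). Let $J\succ0$ be independent of the second batch, with $\tr J\le p$. With probability at least $1-e^{-cn}$, the matrix $A=(J^{-1}+\hat\Sigma)^{-1}$ satisfies $\|A\|\le C\max(1,p/n)$ and $\|A\|_F^2\le C\max(p,p^2/n)$.
\end{lem}
\begin{proof}
Let $a=\sqrt{m/p}/(32\kappa)$, and consider unit vectors $x$ with $x^\top J^{-1}x\le a^2$. By \eqref{eq:sb}, $\E\min(|\langle x,G\rangle|,1)\ge1/(4\kappa)$. By symmetrization and contraction, the largest shortfall of the empirical mean over these $x$ has expectation at most $2a\sqrt{\tr J/m}\le1/(16\kappa)$. By bounded differences, with probability $1-e^{-cn}$ all these empirical means are at least $1/(8\kappa)$. Then $x^\top\hat\Sigma x\ge(8\kappa)^{-2}$ for all such $x$. Hence $J^{-1}+\hat\Sigma\succeq\min\{a^2,(8\kappa)^{-2}\}I$. Finally, $\|A\|_F^2\le\|A\|\tr J$.
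\end{proof}

\begin{lem}\label{lem:rob}
Let $\xi_1,\dots,\xi_B,\xi'_1,\dots,\xi'_B$ be independent, with mean $w$ and covariance at most $\sigma^2I$. Let $A\succeq0$ and $q=w^\top Aw$. Write $\bar\xi_I$ for the mean over $I\subset\{1,\dots,B\}$, and define
\[
\hat q=\max_{|I_0|,|I_0'|\ge3B/4}\ \ \min_{\substack{I\subset I_0,\ I'\subset I_0'\\|I|,|I'|\ge B/2}}\bar\xi_I^\top A\bar\xi'_{I'} .
\]
With probability at least $1-2e^{-B/32}$,
\[
|\hat q-q|\le q/2+40\sigma^2\big(\|A\|+\|A\|_F/\sqrt B\big).
\]
\end{lem}
\begin{proof}
Let $\zeta_a=\xi_a-w$ and $\zeta'_b=\xi'_b-w$, and let $\varepsilon_b$ be independent signs. For a bounded set $\mathcal Y$, symmetrization and contraction give
\begin{equation}\label{eq:sym}
\E\sup_{y\in\mathcal Y}\sum_b|\langle y,\zeta_b\rangle|\le B\sigma\sup_{y\in\mathcal Y}\|y\|+2\E\sup_{y\in\mathcal Y}\Big\langle y,\sum_b\varepsilon_b\zeta_b\Big\rangle .
\end{equation}
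Put $y_I=A\sum_{a\in I}\zeta_a$. Taking $\mathcal Y=\{Ax:\|x\|\le1\}$ gives $\E\max_I\|y_I\|\le B\sigma\|A\|+2\sigma\sqrt B\|A\|_F$. Next apply \eqref{eq:sym} to the $\zeta'_b$, conditionally on the $\zeta_a$, with $\mathcal Y=\{y_I\}$. The last term has expectation at most $2\sum_a\E|\zeta_a^\top A\sum_b\varepsilon_b\zeta'_b|\le2\sigma^2B^{3/2}\|A\|_F$. Therefore
\[
\E\max_I\sum_b|\langle y_I,\zeta'_b\rangle|\le\sigma^2\big(B^2\|A\|+4B^{3/2}\|A\|_F\big).
\]
Also $\E|\zeta_a^\top Aw|\le\sigma\sqrt{\|A\|q}$. Expanding the product, we obtain
\[
\E\max_{|I|,|I'|\ge B/2}|\bar\xi_I^\top A\bar\xi'_{I'}-q|\le4\sigma\sqrt{\|A\|q}+4\sigma^2\|A\|+16\sigma^2\|A\|_F/\sqrt B=:d .
\]
The set $\mathcal E$ of samples for which this maximum is at most $2d$ has probability at least $1/2$. For a product measure with $N$ factors, the Hamming distance to $\mathcal E$ is at least $t$ with probability at most $e^{-t^2/N}/\PP(\mathcal E)$ \cite[Proposition 2.1.1]{Tal}. Take $N=2B$ and $t=B/4$. With the stated probability, the sample agrees with a point of $\mathcal E$ on index sets $I_*,I'_*$ of size at least $3B/4$.

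Choosing $(I_0,I_0')=(I_*,I_*')$ gives $\hat q\ge q-2d$. For any $(I_0,I_0')$, choosing $I=I_0\cap I_*$ and $I'=I_0'\cap I_*'$ gives $\hat q\le q+2d$. Finally, $8\sigma\sqrt{\|A\|q}\le q/2+32\sigma^2\|A\|$.
\end{proof}

The remaining lemmas serve the lower bounds. Suppose that $s$ divides $p$, and split the coordinates into $s$ equal \emph{cells}. Let $u$ have one nonzero entry $\pm s^{-1/2}$ in each cell, with independent uniform positions and signs. Let $u'$ be an independent copy and $\rho=\langle u,u'\rangle$.

\begin{lem}\label{lem:overlap}
For $0\le t\le s$ and $0\le b\le L/64$,
\[
\log\E e^{t\rho+b\rho^2}\le\frac{t^2}{2p}+\frac{t^4}{s^2p}+\frac{t^2L}{p^2}+\frac{32b}L .
\]
\end{lem}
\begin{proof}
We have
\begin{equation}\label{eq:mgf}
\Lambda(x):=\log\E e^{x\rho}=s\log\Big\{1+\frac sp\Big(\cosh\frac xs-1\Big)\Big\}\le\frac{s^2}p\Big(\cosh\frac xs-1\Big)=:\Lambda_0(x).
\end{equation}
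Also $\Lambda(x)\le2x^2/L$. For $|x|\ge L/2$ this follows from $\Lambda(x)\le|x|$. For $|x|<L/2$ it follows from $\cosh y-1\le y^2e^{|y|}/2$, $s/p=e^{1-L/s}$ and $le^{1-l/2}\le2$.

If $|h|\le s$, Taylor's formula and $L\le p$ give
\[
\Lambda(t+h)\le\Lambda_0(t)+2t|h|/p+2h^2/p\le\Lambda_0(t)+t^2L/p^2+8h^2/L .
\]
If $|h|>s$, the final bound still holds, because $\Lambda(t+h)\le8h^2/L$. Now $\E e^{t\rho+b\rho^2}=\E e^{\Lambda(t+h)}$ for $h\sim N(0,2b)$. Use $\E e^{8h^2/L}=(1-32b/L)^{-1/2}\le e^{32b/L}$ and $\Lambda_0(t)\le t^2/(2p)+t^4/(s^2p)$.
\end{proof}

We also need a Gaussian integral. Let $y,y'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. Let $l$ be the density ratio of $N(b,I+E)$ to $N(0,I)$, where $\|E\|<1$. Diagonalizing $E$ and integrating gives
\begin{equation}\label{eq:gauss}
\E\,l(y)l(y')=\det(I-\rho^2E^2)^{-1/2}\exp\{\rho\,b^\top(I-\rho E)^{-1}b\}.
\end{equation}

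Fix a unit vector $\bm e\in\R^N$ and $\tau>0$. Let $Q_S$ be the law of an $N\times p$ matrix $\bm Y$ with iid $N(0,S)$ columns. Define $P_S$ by drawing $u$, letting $\bm Y(I-uu^\top)$ be as under $Q_S$, and independently letting $\bm Yu\sim N(\sqrt\tau\bm e,I)$. Put $S'=S+(\tau/p)\bm e\bm e^\top$. The next lemma hides the mean in an inflated variance, as in the unknown-variance problem of \cite{CV}, and simultaneously hides a change of covariance along $u$.

\begin{lem}\label{lem:chi}
Suppose that $\|S-I\|\le1/10$ and
\[
\zeta:=\frac{\|S-I\|_F^2}L+\frac\tau s+\frac{\tau^4}{s^2p}+\frac{\tau^2L}{p^2}\le c .
\]
Then $\chi^2(P_S,Q_{S'})\le C\zeta$, with absolute constants.
\end{lem}
\begin{proof}
Multiply $\bm Y$ on the left by $S^{-1/2}$. Put $a=\sqrt\tau S^{-1/2}\bm e$, $\hat a=a/\|a\|$ and $\gamma=\|a\|^2/p\le2\tau/p$. Then $Q_S$ becomes $Q_I$, and $S'$ becomes $I+\gamma\hat a\hat a^\top$. Writing $\phi$ for Gaussian densities, $dP_S/dQ_S$ becomes $\E_ul(\bm Yu)$ with $l=\phi_{a,S^{-1}}/\phi_{0,I}$.

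Let $\omega=\gamma/(1+\gamma)$ and $V^{-1}=I+\omega\hat a\hat a^\top$. Completing squares gives
\[
\phi_{0,I}^2/\phi_{0,I+\gamma\hat a\hat a^\top}=\nu_0\,\phi_{0,V},\qquad l\,\phi_{0,V}=\nu_1\,\phi_{\Omega Sa,\Omega},\qquad \Omega^{-1}=S+\omega\hat a\hat a^\top .
\]
Here $\nu_0^2=(1+\gamma)^2/(1+2\gamma)\le e^{\gamma^2}$. With $g=\hat a^\top S^{-1}\hat a\le2$,
\[
\nu_1^2=\frac{1+\omega}{1+\omega g}\exp\Big(-\frac{\omega p\gamma}{1+\omega g}\Big)\le\exp(\gamma-p\gamma^2+3p\gamma^3).
\]
Under $Q_V$, the vectors $\bm Yu$ and $\bm Yu'$ have cross-covariance $\rho V$. Thus $1+\chi^2$ equals $\nu_0^p\nu_1^2$ times the expectation over $\rho$ of \eqref{eq:gauss}, with
\[
b=V^{-1/2}\Omega Sa,\qquad E=V^{-1/2}\Omega V^{-1/2}-I .
\]
Both $\|\Omega-S^{-1}\|_F$ and $\|V^{-1/2}-I\|_F$ are $O(\gamma)$. Hence $t:=\|b\|^2=p\gamma\{1+O(\gamma)\}$, $\|E\|\le1/2$ and $\|E\|_F^2\le3\|S-I\|_F^2+C\gamma^2$. So \eqref{eq:gauss} is at most $\exp\{t\rho+(t+\|E\|_F^2)\rho^2\}$. By Lemma \ref{lem:overlap},
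\[
\log(1+\chi^2)\le\tfrac12p\gamma^2-p\gamma^2+\tfrac12p\gamma^2+C(\gamma+p\gamma^3+\zeta).
\]
The first three terms cancel. Since $\tau\le s\le L\le p$, both $\gamma$ and $p\gamma^3$ are $O(\zeta)$.
\end{proof}

Now let $\bm e\in\R^n$ have entries $-\sqrt{n_2/(nn_1)}$ on the first sample and $\sqrt{n_1/(nn_2)}$ on the second. Let $\bm F\in\R^{n\times r}$, $\bm H\in\R^{p\times r}$ and $g\in\R^n$ be independent with iid $N(0,1)$ entries. Below, $\bm E$ always denotes a fresh matrix of such entries. With $\Pi=I-uu^\top$ and $1\le a\le2$, define two laws:
\[
\PP_0:\ \bm Y=r^{-1/2}\bm F\bm H^\top,\qquad \PP_{\tau,a}:\ \bm Y=r^{-1/2}\bm F\bm H^\top\Pi+(\sqrt a\,g+\sqrt\tau\bm e)u^\top .
\]
For $S=\bm F\bm F^\top/r$, conditioning on $\bm F$ gives $\PP_0=\E Q_S$ and $\PP_{\tau,1}=\E P_S$.

\begin{lem}\label{lem:model}
Assume (B.1), $M>1$, $r\ge8n$ and $\tau\le L$.

(a) $\|S-I\|\le C\sqrt{n/r}$ with probability at least $1-2e^{-n/2}$.

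(b) $\mathrm{TV}(\E Q_{S'},\PP_0)\le C\tau\sqrt r/p$.

(c) Let $\epsilon_0=\min(1,M-1)/12$. Except for $\bm H$ in a set of probability $e^{-r/4}$, the rows of $\sqrt{\epsilon_0}\,\bm Y+\bm E$ are, given $(\bm H,u)$, samples from a Gaussian pair in $\mathcal P_M$ with a common covariance. This pair satisfies $H_0$ under $\PP_0$. It satisfies $H_1(s)$ and $n\Delta^2\ge c\tau$ under $\PP_{\tau,a}$.
\end{lem}
\begin{proof}
The singular values of an $r\times d$ standard Gaussian matrix lie in $\sqrt r\pm(\sqrt d+t)$, each side failing with probability at most $e^{-t^2/2}$. Taking $d=n$ and $t=\sqrt n$ gives (a).

For (b), use a basis starting with $\bm e$. The Schur complement at the $(1,1)$ entry of $rS$ is $\chi^2_{r-n+1}$ and is independent of all other entries. Passing to $S'$ only shifts it by $r\tau/p$. Its density is unimodal and bounded by $C/\sqrt r$.

For (c), take $t=\sqrt r$ and a union bound over at most $e^{2L}$ supports. Except with probability $e^{-r/4}$, we have $\|\bm H^\top x\|^2\le9r\|x\|^2$ for all $2s$-sparse $x$. Under $\PP_{\tau,a}$, the common covariance and the mean difference are
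\[
\Sigma_w=I+\epsilon_0(\Pi\bm H\bm H^\top\Pi/r+auu^\top),\qquad\delta=\{\epsilon_0\tau n/(n_1n_2)\}^{1/2}u .
\]
Here $\|\delta\|^2\le\epsilon_0$ and $\Sigma=\Sigma_w+\pi_1\pi_2\delta\delta^\top$. If $v$ is an $s$-sparse unit vector, $\Pi v$ is $2s$-sparse, so $1\le v^\top\Sigma v\le1+12\epsilon_0\le M$. Moreover $\beta=\Sigma_w^{-1}\delta=\delta/(1+\epsilon_0a)$, which is $s$-sparse and has $n\Delta^2\ge c\tau$. Under $\PP_0$ the means vanish and $\Sigma=I+\epsilon_0\bm H\bm H^\top/r$ obeys the same bounds.
\end{proof}

\section*{Appendix B: Proof of the main results}

\subsection*{Proof of Propositions \ref{prop:eq} and \ref{prop:multi}}

Let $\bar\mu=\E W$, $b=\max_k\|\beta_k\|_\Sigma$ and $a=(\E\|\ell\|^2)^{1/2}\ge b$. The convex function $\Psi$ has bounded second and third derivatives, and $\nabla^2\Psi\succeq cI$ on the unit ball. Hence $\langle\nabla\Psi(x)-\nabla\Psi(0),x\rangle\ge c\min(\|x\|^2,\|x\|)$. By (B.2), $\E\|\ell\|^4\le Ca^4$, so $\PP(\|\ell\|\ge a/2)\ge c$. With the score equations this gives
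\begin{equation}\label{eq:score}
c\min(a^2,a)\le\E\langle\nabla\Psi(\ell)-\nabla\Psi(0),\ell\rangle=\sum_{k\ge2}\pi_k\beta_k^\top(\mu_k-\bar\mu).
\end{equation}
The left side is at least $cb\Delta$, and $\mu_k-\bar\mu=\delta_k-\sum_l\pi_l\delta_l$. This proves (i). For $K=2$ the right side is $\pi_1\pi_2\beta^\top\delta$.

Since $\E\nabla\Psi(\ell)=\nabla\Psi(0)$, the middle term of \eqref{eq:score} is $\sum_k\operatorname{Cov}(\partial_k\Psi(\ell),\ell_k)$. It is at most $Cb^2$, because $\nabla\Psi$ is Lipschitz. Thus $a\le Cb$ when $b\le1$. Put $p_k=\partial_k\Psi(\ell)$ and $p_1=1-\sum_{k\ge2}p_k$. Taylor's formula gives $|p_k/\pi_k-p_1/\pi_1-\ell_k|\le C\|\ell\|^2$. The score equations give $\delta_k=\E[(p_k/\pi_k-p_1/\pi_1)(W-\bar\mu)]$, while $\Sigma\beta_k=\E[\ell_k(W-\bar\mu)]$. By the Cauchy--Schwarz inequality,
\[
|v^\top(\delta_k-\Sigma\beta_k)|\le C(\E\|\ell\|^4)^{1/2}\|v\|_\Sigma\le Cb^2\|v\|_\Sigma
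\]
for all $v$. This is (ii). \qed

\subsection*{Proof of Theorem \ref{thm:size}}

\emph{The test $\psi^{(1)}$.} Whiten, and work on the events of Lemmas \ref{lem:net} and \ref{lem:ridge}. The latter applies because $\tr J(\V)\le p$. We show that, except with probability $C/n$, for all $t$,
\begin{equation}\label{eq:inv}
\|A_t\|_F\le f_t,\qquad\|A_t\|\le C\max(1,p/n),\qquad A_t\succeq vv^\top\ \text{ for }v\in\V_t,
\end{equation}
and, for $t\ge1$,
\begin{equation}\label{eq:rem}
v^\top A_tv\ge h_t/3\quad\text{for }v\in\V_t\setminus\V_{t-1}.
\end{equation}

For $t=T$, Lemma \ref{lem:ridge} gives the operator bound and $\|A_T\|_F^2\le CR^2\max(1,Q)\le f_T^2$, if $C_3$ is large. For $v\in\V_T$ we have $v^\top A_T^{-1}v\le(1+2)/3$, so $A_T\succeq vv^\top$. By \eqref{eq:H}, every $A_t\preceq3A_T$, and the last two parts of \eqref{eq:inv} pass to all $t$.

Suppose that $t\ge1$ and $\|A_t\|_F\le f_t$. Then $p>n$ and $2^T\le2\log_2(n/L)$. So $2^{-t}m\ge4B$ when $c_0$ is small. Given the past, the block means in Step 3 are independent with mean $v$. By (B.2), their covariance is at most $C2^t(L/n)I$. Since $\sqrt L/n\le R/p$ and $f_t\ge R$, the additive error in Lemma \ref{lem:rob} is at most
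\[
C2^t\Big(\frac{pL}{n^2}+\frac{f_t\sqrt L}{n}\Big)\le C2^t\frac{f_tR}p\le\frac{h_t}2 .
\]
This fixes $C_2$, independently of $C_3\ge1$. For large $C_1$, the conclusion of that lemma holds for all $v\in\V_t$ except with probability $e^{-2L}\le n^{-2}$. There are at most $n$ rounds. On these events \eqref{eq:rem} holds, and every $v\in\V_{t-1}$ has $v^\top A_tv\le3h_t$. By \eqref{eq:H} and the definition of $J$,
\[
\|A_{t-1}\|_F^2\le9\tr\{A_tJ(\V_{t-1})\}\le27p\,h_t=27C_22^tf_tR\le\tfrac14C_32^tf_tR=f_{t-1}^2,
\]
provided $C_3\ge108C_2$. This completes the induction.

It follows that $\|\hat A\|_F\le1$. The $D_i$ are independent of $\V$ and $\hat A$. By Lemma \ref{lem:basic} and a union bound over $\V$, the scan and the quadratic test each have conditional size at most $\alpha/4$. The total is at most $\alpha/2+C/n\le\alpha$.

\emph{The test $\psi^{(2)}$.} The maximum test has size at most $\alpha/4$ by Lemma \ref{lem:basic}(a) and a union bound. The matrix $I/M$ has trace at most $p$ after whitening. So Lemmas \ref{lem:ridge} and \ref{lem:basic}(b) bound the size of the ridge test by $\alpha/4+e^{-cn}$.

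For the product test, use the original coordinates. Let $\theta=\E\xi_a$ and $\Gamma=\operatorname{Cov}(\xi_a)$. Then
\begin{equation}\label{eq:var}
\E\mathcal T=\|\theta\|_q^q,\qquad\operatorname{Var}\mathcal T=\sum_{i,j}\{(\theta_i\theta_j+\Gamma_{ij})^q-(\theta_i\theta_j)^q\}.
\end{equation}
By (B.3), every $s\times s$ principal submatrix of $\Gamma$ has norm at most one. In each row, the diagonal entry and the $s-1$ other entries of largest magnitude therefore have squares summing to at most one. Each remaining square is at most $2/s$. Hence
\begin{equation}\label{eq:row}
\sum_j\Gamma_{ij}^4\le5\ \text{ if }s\ge\sqrt p,\qquad\sum_j\Gamma_{ij}^6\le9\ \text{ if }s\ge p^{1/3}.
\end{equation}
Under $H_0$ this gives $\operatorname{Var}\mathcal T\le9p$, so the product test has size at most $\alpha/4$. \qed

\subsection*{Proof of Theorem \ref{thm:power}}

Let $\mathcal S$ be a set of size $s$ containing the support of $\beta$. Exceptional events of probability $C/n$ can be absorbed in the bounds, since $\Delta\le1$ and both rates are at least one.

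(a) Whiten, and work on the event of the previous proof. Let $H$ be the maximum of $x^\top\delta/\|x\|$ over $x$ supported in $\mathcal S$. Proposition \ref{prop:eq}(i) gives $H\ge c\Delta$. Applying Lemma \ref{lem:net}(b) to a maximizer, we find $v\in\V$ with $v^\top\delta\ge(1-2\eta)H\|v\|\ge c\Delta$. By Lemma \ref{lem:basic}(a), the scan fails with probability at most $\{C_4L/(n\Delta^2)\}^{B/2}$. If $n\Delta^2\ge e^2C_4L$, this is at most $e^{2-B}C_4L/(n\Delta^2)\le C/(n\Delta^2)$, and we are done.

Suppose now that $n\Delta^2<e^2C_4L$, so that $\Delta<1$. The bound $CL/(n\Delta^2)$ is trivial, and it remains to prove $CR/(n\Delta^2)$. Apply Lemma \ref{lem:net}(b) to $\beta$ to obtain new $\lambda$ and $v$. Then $\lambda\Delta\le5/4$. By Proposition \ref{prop:eq}(ii), $w=\lambda\delta$ satisfies
\[
\|w-v\|\le\eta\|v\|+C\Delta .
\]
For small $c_0$ this is at most $\|v\|/2$. If $p>n$, then also $\|w-v\|^2\le C_5L/n$, with $C_5$ independent of $C_3$. The vector $v$ depends only on the first batch, so $\PP(v\notin\V_T)\le\kappa/m$ by Chebyshev's inequality. Assume that $v\in\V_T$.

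If $v\in\V_0$, then \eqref{eq:inv} gives $w^\top\hat Aw\ge\langle v,w\rangle^2/(2f_0)\ge c/R$.

Otherwise $v$ is removed in some round $t\ge1$, and $p>n$. For large $C_3$,
\[
(w-v)^\top A_t(w-v)\le CC_5\,pL/n^2\le CC_5R^2/p\le h_t/12 .
\]
By \eqref{eq:rem} and the triangle inequality, $w^\top A_tw\ge h_t/12$. Hence $w^\top\hat Aw\ge cR/p\ge c/R$, because $R^2\ge p$.

In both cases $\delta^\top\hat A\delta\ge c\Delta^2/R$. Lemma \ref{lem:basic}(b) completes the proof of (a).

(b) Use the original coordinates. Except with probability $\kappa/m$, we have $\beta^\top\hat\Sigma\beta\le2\|\beta\|_\Sigma^2$. Then Proposition \ref{prop:eq}(i) and (B.3) give
\[
\delta^\top(MI+\hat\Sigma)^{-1}\delta\ge\frac{(\beta^\top\delta)^2}{\beta^\top(MI+\hat\Sigma)\beta}\ge c\Delta^2 .
\]
So the ridge test fails with probability at most $C(\sqrt p+p/\sqrt n)/(n\Delta^2)$.

Let $x=n\Delta^2/\{s\log(ep/s^2)\}$ if $s<\sqrt p$, and $x=n\Delta^2/(s^{1/2}p^{1/4})$ otherwise. It remains to bound the error by $C/\sqrt x$, and we may assume that $x$ is large. Proposition \ref{prop:eq}(i) and (B.3) give $\|\delta_{\mathcal S}\|\ge c\Delta$, and hence $\|\theta_{\mathcal S}\|^2\ge cn\Delta^2/q$. By Lemma \ref{lem:basic}(a), the maximum test fails with probability at most
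\begin{equation}\label{eq:max}
\{C\log(ep)/(n\|\delta\|_\infty^2)\}^{B_0/2}.
\end{equation}

\emph{Case $s\le p^{1/3}$.} Use \eqref{eq:max}, $\|\delta\|_\infty^2\ge c\Delta^2/s$ and $\log(ep)\le3\log(ep/s^2)$.

\emph{Case $s\ge\sqrt p$.} Put $N=\|\theta\|_4^4$. Then $N^{1/2}\ge\|\theta_{\mathcal S}\|^2/\sqrt s\ge cxp^{1/4}$. By Minkowski's inequality and \eqref{eq:row}, $\E\mathcal T^2\le\{N^{1/2}+(5p)^{1/4}\}^4\le N^2(1+C/x)$. Apply Chebyshev's inequality.

\emph{Case $p^{1/3}<s<\sqrt p$.} Put $y=\log(ep)/q$. If $\|\theta\|_\infty^2\ge y\sqrt x$, then \eqref{eq:max} suffices, so assume the opposite. We have $N=\|\theta\|_q^q\ge s(cx)^{q/2}$ and $p\le s^2e^q$. Also $y^{q/2}\le(ep)^{1/(2e)}\le2s$. Therefore
\[
p/N^2+\|\theta\|_\infty^q/N\le(C/x)^{q/4}.
\]
Consider a term of \eqref{eq:var}, with $a=\theta_i\theta_j$ and $g=\Gamma_{ij}$. If $q\sqrt x|g|\le|a|$, the term is at most $2a^q/\sqrt x$. Otherwise $|a|+|g|\le2q\sqrt x|g|$, and the term is at most $(2q)^6x^3g^62^q(1+a^q)$. Sum these bounds, using \eqref{eq:row} and $2a^q\le\theta_i^{2q}+\theta_j^{2q}$. Since $q\ge14$,
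\[
\frac{\operatorname{Var}\mathcal T}{N^2}\le\frac2{\sqrt x}+C^qx^3\Big(\frac p{N^2}+\frac{\|\theta\|_\infty^q}N\Big)\le\frac C{\sqrt x}.
\]
Chebyshev's inequality again applies. \qed

\subsection*{Proof of Proposition \ref{prop:max}}

The size bound for the maximum test and \eqref{eq:max} use only the stated assumptions. The function $\varphi'$ is unimodal and at most $1/4$, and $\varphi'(0)=\pi_1\pi_2$. Hence $t\{\varphi(t)-\pi_2\}\ge4\pi_1\pi_2t^2\varphi'(t)$. Let $b=(\beta_0,\beta^\top)^\top_{\mathcal A}$ and $\ell=\beta_0+\beta^\top W$. The score equation gives
\[
\|b\|_1\|\delta\|_\infty\ge\beta^\top\delta=\frac{\E[\ell\{\varphi(\ell)-\pi_2\}]}{\pi_1\pi_2}\ge4b^\top\mathcal Ib\ge4\lambda_{\min}(\mathcal I)\beta_{\min}\|b\|_1 .
\]
So \eqref{eq:max} is at most $2^{-B_0/2}\log(ep)/\log(np)\le C/\log n$. \qed

\subsection*{Proof of Theorem \ref{thm:minimax}}

The upper bounds follow from Theorems \ref{thm:size} and \ref{thm:power}. For the lower bounds it suffices to find mixtures of nulls and of alternatives at total variation distance below $1-2\alpha$. We use only the first $s\lfloor p/s\rfloor\ge p/2$ variables, and let the others be independent $N(0,1)$. This changes only constants, so assume that $s$ divides $p$. Let $\gamma$ be a small constant.

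(a) First compare the data matrices $\bm E$ and $\bm E+\sqrt\tau\bm eu^\top$, as in \cite{Baraud}. Here $1+\chi^2=\E e^{\tau\rho}$. Take $\tau=\gamma s\log(ep/s^2)$ if $s\le\sqrt p$, and $\tau=\gamma\sqrt p$ otherwise. By \eqref{eq:mgf} and $\cosh(\gamma y)-1\le\gamma^2(\cosh y-1)$, we get $\chi^2\le C\gamma^2$. The alternatives have $n\Delta^2\ge c\tau$.

It remains to treat, for $s>\sqrt p$, the value
\[
\tau=\gamma\min\{s^{1/2}p^{1/4},\ p\sqrt L/n\}.
\]
Take $r=\lceil n^2/(\gamma L)\rceil$. Then $\E\|S-I\|_F^2=n(n+1)/r\le2\gamma L$. By Markov's inequality and Lemma \ref{lem:model}(a), except with probability $2\sqrt\gamma+2e^{-n/2}$,
\[
\|S-I\|_F^2\le\sqrt\gamma L,\qquad\|S-I\|\le1/10 .
\]
For such $S$, Lemma \ref{lem:chi} applies with $\zeta\le\sqrt\gamma+3\gamma$. Also $\tau\sqrt r/p\le2\sqrt\gamma$. By convexity and Lemma \ref{lem:model}(b),
\[
\mathrm{TV}(\PP_{\tau,1},\PP_0)\le\E\,\mathrm{TV}(P_S,Q_{S'})+\mathrm{TV}(\E Q_{S'},\PP_0)\le C\gamma^{1/4}+2e^{-n/2}.
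\]
Adding independent noise cannot increase this distance. Conditioning $\bm H$ as in Lemma \ref{lem:model}(c) adds at most $2e^{-r/4}$. This proves (a).

(b) Put $\epsilon=\gamma/n$. Compare $\bm E$ with Gaussian data having mean matrix $\sqrt\gamma\bm eu^\top$ and row covariance $I-(1-\epsilon)uu^\top$. Then $\beta=\delta/\epsilon$ is $s$-sparse and $\|\beta\|_\Sigma^2\ge n^2/(n_1n_2)\ge4$. Apply \eqref{eq:gauss} with $E=-(1-\epsilon)I$ and $b=\sqrt\gamma\bm e$. Bernoulli's inequality gives $1-\rho^2(1-\epsilon)^2\ge\epsilon^{\rho^2}$. Hence, by Lemma \ref{lem:overlap},
\[
1+\chi^2\le e^\gamma\,\E\exp\{\tfrac12n\log(1/\epsilon)\rho^2\}\le\exp\{\gamma+16n\log(n/\gamma)/L\}.
\]
This is close to one when $\gamma$ is small and $L/(n\log n)$ is large. \qed

\subsection*{Proof of Theorem \ref{thm:comp}}

Decreasing $s$ and $p$ by at most a factor two and padding with noise, we may assume that $k$ divides $s$ and $s$ divides $p$. Put $\tau=n^{-\epsilon/2}\Rfast$. We map the graph to a matrix $\bm Y$ whose law is within $o(1)$ of $\PP_0$ without a clique, and of $\PP_{\tau/4,a}$ with one. Lemma \ref{lem:model}(c) then proves the theorem. All approximations are in total variation.

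\emph{Step 1: a Gaussian matrix.} This step follows \cite{MW,BBH}. Take the $kd\times kd$ adjacency matrix between the first $k$ parts and the last $k$. Let $\mu=1/\log n$, and let $\phi_1$ be the density of $N(\mu,1)$ conditioned on $|x|\le\frac12\log n$. For large $n$, $\phi_1\le2\phi$, where $\phi$ is the standard normal density. Replace ones by draws from $\phi_1$ and zeros by draws from $2\phi-\phi_1$. Add noise rows to reach $n$ rows, and multiply on the left by a Haar orthogonal matrix. Finally, multiply by $t$ and add $\sqrt{1-t^2}\bm E$, where $t^2=\min\{1,\chi_n^2/(2n)\}$ is drawn independently.

Without a clique, the result $\bm B$ is standard Gaussian. With a clique, it is within $o(1)$ of
\[
\mu\sqrt{k/(2n)}\;g\,\bm 1_{\mathcal J}^\top+\bm E,\qquad g\sim N(0,I_n),
\]
where $\mathcal J$ contains one column from each of the $k$ parts.

\emph{Step 2: a correlated mean.} Independently of the graph, draw $Z=\sqrt\tau u+\xi$ with $\xi\sim N(0,I_p)$, and discard $u$. The posterior of $u$ given $Z$ is a product over cells. Within a cell, position $j$ and sign $\varsigma$ have probability proportional to $\exp(\varsigma Z_j\sqrt{\tau/s})$. Draw $u^{(1)},\dots,u^{(d)}$ independently from this posterior. Split the cells into $k$ equal groups. Let $\bm U$ be the $p\times kd$ matrix whose column $(l,i)$ is $u^{(i)}$ restricted to group $l$. By the product structure,
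\begin{equation}\label{eq:post}
(\bm U\bm 1_{\mathcal J},Z)\ \text{ has the law of }\ (u,Z)\quad\text{for every possible }\mathcal J .
\end{equation}

We next bound $\|\bm U\|$. Condition on $Z$ with $\|Z\|_\infty\le\log n$, an event of probability $1-o(1)$. Since $\tau/s\le Cn^{-\epsilon/2}$, each position has posterior probability at most $2s/p$, and $|\E(u_j\mid Z)|\le C\sqrt\tau\log n/p$. The matrix $\bm U^\top\bm U$ is block diagonal, with $d\times d$ blocks and diagonal entries $1/k$. Thus
\[
\|\E(\bm U^\top\bm U\mid Z)\|\le(1+Cd\tau\log^2n/p)/k\le2/k .
\]
It is also a sum over cells of conditionally independent positive semidefinite matrices $M_c$. Here $s\|M_c\|$ is the largest number of draws that select one position of the cell. Binomial tail bounds give
\[
\E\big(\max_c\|M_c\|\mid Z\big)\le C(d/p+\log n/s)\le C\log n/k .
\]
For independent positive semidefinite $N\times N$ matrices, \cite{Tropp} gives
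\[
\E\Big\|\sum_cM_c\Big\|\le2\Big\|\sum_c\E M_c\Big\|+C\log(2N)\,\E\max_c\|M_c\| .
\]
So, with $\nu=k/\log^3n$, Markov's inequality gives $\nu\|\bm U\|^2\le1$ with probability $1-o(1)$. On this event put
\[
\bm X=\sqrt\nu\,\bm B\bm U^\top+\bm E(I-\nu\bm U\bm U^\top)^{1/2}.
\]
Without a clique, $\bm X$ is standard Gaussian given $(Z,\bm U)$. With a clique, \eqref{eq:post} shows that $(Z,\bm X)$ is within $o(1)$ of
\[
\big(\sqrt\tau u+\xi,\ \sqrt\vartheta\,gu^\top+\bm E\big),\qquad\vartheta=\nu\mu^2k/(2n)=n^{-\epsilon/4+o(1)}.
\]

\emph{Step 3: hidden factors.} Draw $S=\bm F\bm F^\top/r$ with $r=\lceil n\log n/\vartheta^2\rceil$. By Lemma \ref{lem:model}(a), $\|S-I\|\le\vartheta/8$ with probability $1-o(1)$. Then
\[
V_1=I/4+(I-S)/\vartheta,\qquad V_2=S-V_1-\bm e\bm e^\top/4
\]
are positive definite. Output
\[
\bm Y=\tfrac12\bm eZ^\top+V_1^{1/2}\bm X+V_2^{1/2}\bm E .
\]
On the exceptional events, output any matrix.

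With a clique, $\bm Y$ is within $o(1)$ of $(\frac12\sqrt\tau\bm e+\sqrt\vartheta V_1^{1/2}g)u^\top$ plus a conditionally independent matrix with law $Q_S$. Since $S+\vartheta V_1=aI$ with $a=1+\vartheta/4$, this law is $\PP_{\tau/4,a}$.

Without a clique, apply Lemma \ref{lem:chi} with $N=1$ and $S=1$. There $\zeta\to0$, because $L\le n$ and $\tau\le Cn^{-\epsilon/2}\min\{s^{1/2}p^{1/4},p/\sqrt n\}$. So $Z$ is within $o(1)$ of $N(0,(1+\tau/p)I)$. Hence $\bm Y$ is within $o(1)$ of $\E Q_{S+\tau\bm e\bm e^\top/(4p)}$. By Lemma \ref{lem:model}(b), this is within $C\tau\sqrt r/p\le n^{-\epsilon/4+o(1)}$ of $\PP_0$. Every step takes polynomial time. \qed

\subsection*{Proof of Theorem \ref{thm:multi}}

The size bounds follow from a union bound over contrasts. In the proof of Theorem \ref{thm:power}, use the pair $(\beta_k,\delta_l)$ of Proposition \ref{prop:multi}(i) for the scan and for $\psi^{(2)}$. For the quadratic test in part (a), use $(\beta_k,\delta_k)$ with $\|\beta_k\|_\Sigma=\Delta$, together with Proposition \ref{prop:multi}(ii). No other property of the logistic parameter was used.

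For the lower bounds, give all populations except the second the same law, and treat them as one sample. Then $\beta_k=0$ for $k\ge3$ and $\beta_2$ is the two-sample slope, so the two-sample constructions apply. \qed

\end{document}
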